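\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Randomized extended block Kaczmarz:\\ the exact stepsize range and the optimality of random partitions}
\author{Claude}
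\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized extended block Kaczmarz algorithm of Du, Si, and Sun is known to converge in the mean square for stepsizes below $2/\beta_{\max}$, where $\beta_{\max}$ is determined by the worst block of the coefficient matrix. In this paper, we find the exact stepsize threshold $2/\beta_*$ and the exact convergence rate for all types of linear systems. We then bound $\beta_*$ for partitions that are drawn at random once and kept fixed. The bound has asymptotically sharp leading constants, and it replaces the logarithm in random paving estimates by a logarithm whose base is the number of blocks. Consequently, if an $m\times n$ matrix has comparable row norms and comparable column norms, and the block size is at most $\min(m,n)^{1-\gamma}$ for a fixed $\gamma>0$, then random partitions attain, up to a constant factor, the best speed possible with any partitions and any constant stepsize. Examples show that the gain over the earlier estimates is unbounded for random partitions, and can be proportional to the block size for prescribed ones.
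\end{abstract}

\section{Introduction}

Consider a linear system
$$\mbf{Ax}=\mbf b,\qquad \mbf 0\neq\A\in\R^{m\times n},\quad \mbf b\in\R^m,$$
with no assumption on its shape, rank, or consistency. We seek the minimum $\ell_2$-norm least squares solution $\A^\dag\mbf b$. The Kaczmarz method \cite{kaczmarz} enforces one equation at a time, and its randomized version converges exponentially when the system is consistent \cite{sv}. For inconsistent systems, the randomized extended Kaczmarz (REK) algorithm of Zouzias and Freris \cite{zf} adds a second iteration, which learns the component of $\mbf b$ orthogonal to $\ran(\A)$. A sharper analysis of REK is given in \cite{du}.

Block variants handle several equations at once, either by projection \cite{nt,nzz} or by averaging \cite{necoara}. Du, Si, and Sun \cite{dss} combined averaging with REK. Their randomized extended block Kaczmarz (REBK) algorithm uses a stepsize $\alpha$ and fixed partitions $\{\cI_1,\ldots,\cI_s\}$ and $\{\cJ_1,\ldots,\cJ_t\}$ of the rows and columns. Put
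$$\beta_{\max}^\cI=\max_{i}\frac{\|\A_{\cI_i,:}\|_2^2}{\|\A_{\cI_i,:}\|_\F^2},\qquad
\beta_{\max}^\cJ=\max_{j}\frac{\|\A_{:,\cJ_j}\|_2^2}{\|\A_{:,\cJ_j}\|_\F^2},\qquad
\beta_{\max}=\max(\beta_{\max}^\cI,\beta_{\max}^\cJ),$$
and let $\sigma_1\geq\cdots\geq\sigma_r>0$ be the nonzero singular values of $\A$. The main theorem of \cite{dss} gives, for $0<\alpha<2/\beta_{\max}$ and every $\ve>0$,
\begin{equation}\label{old}
\E\|\mbf x^k-\A^\dag\mbf b\|_2^2=O\big((1+\ve)^k\widehat\rho^{\,k}\big),\qquad
\widehat\rho=1-\frac{(2\alpha-\alpha^2\beta_{\max})\sigma_r^2}{\|\A\|_\F^2}.
\end{equation}
The experiments in \cite{dss} often run faster with a stepsize above $2/\beta_{\max}$, where this theorem does not apply.

Later work treated general sampling distributions \cite{ds}, Bregman iterations \cite{dxyy}, and adaptive stepsizes and momentum \cite{wlwz,zhsx}. These estimates are still expressed through the spectral norms of individual blocks. For example, with the sampling of REBK and adaptive stepsizes, Zeng, Han, Su, and Xie \cite[Corollary 3.5 and Remark 3.7]{zhsx} remove $\ve$ and obtain as their rate the larger of
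\begin{equation}\label{adaptive}
1-\frac1{\|\A\|_\F^2}\,\lambda_{\min}^+\left(\sum_{i=1}^s\frac{\|\A_{\cI_i,:}\|_\F^2}{\|\A_{\cI_i,:}\|_2^2}(\A_{\cI_i,:})^\T\A_{\cI_i,:}\right)
\end{equation}
and its column analogue. Here $\lambda_{\min}^+$ is the smallest nonzero eigenvalue.

Such estimates call for a paving, that is, a partition whose blocks have small spectral norm. For rows of equal norm and a random partition into blocks of size $\tau$, the usual paving estimate (see \cite{nt,necoara}) is
\begin{equation}\label{paving}
\beta_{\max}^\cI=O\left(\frac{\sigma_1^2}{\|\A\|_\F^2}+\frac{\log m}{\tau}\right).
\end{equation}
Pavings without a logarithmic loss exist by the theorem of Marcus, Spielman, and Srivastava \cite{mss}, but a random partition need not be one of them. The loss also disappears if $\tau$ new rows are sampled at every iteration, in which case the relevant constant is $1/\tau+(1-1/\tau)\sigma_1^2/\|\A\|_\F^2$ \cite{rt,mtmn}. That approach gives up the fixed blocks, which are convenient for storage and distributed computation.

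In this paper, we leave REBK unchanged and improve (\ref{old}) in two steps.
\begin{itemize}
\item[(1)] We replace $\beta_{\max}$ by a number $\beta_*\leq\beta_{\max}$ for which $\alpha<2/\beta_*$ is necessary and sufficient for convergence, and we determine the exact rate (Theorem \ref{main}).
\item[(2)] We bound $\beta_*$ for one fixed random partition of an arbitrary matrix (Theorem \ref{random}). For rows of equal norm and $m=s\tau$, the bound holds with probability at least $1-\delta$ and reads
$$\beta_*^\cI\leq\frac{\sigma_1^2}{\|\A\|_\F^2}+\frac1\tau\left(2+(1+o(1))\frac{\log(3sr/\delta)}{\log s}\right),\qquad s\to\infty.$$
The ratio of logarithms is bounded when $s$ is at least a fixed power of $r/\delta$. The resulting speed is then optimal up to a constant factor (Corollary \ref{optimal}).
\end{itemize}

The second moment operator used in step (1) is a known tool; see \cite{awl} for randomized Kaczmarz and \cite{db,mm} for stochastic gradient descent. In particular, each half of REBK, taken alone on a consistent system, is a stochastic gradient iteration. Its threshold is the one given by Mulayoff and Michaeli \cite{mm}, and parts (i) and (ii) of Lemma \ref{operator} are essentially theirs. What step (1) adds is the analysis of the coupled iteration, including the fact that neither half can mask the other under the standard initialization. Step (2) is the principal contribution. It cannot be obtained from a better paving estimate, because it is false with $\beta_{\max}$ in place of $\beta_*$.

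{\it Organization of the paper}. Section 2 recalls the algorithm and proves the two theorems. Section 3 contains examples that compare them with (\ref{old}) and (\ref{adaptive}) and establish sharpness. Section 4 concludes.

{\it Notation}. We write $[m]=\{1,\ldots,m\}$, $\A_i=\A_{\cI_i,:}$, and $\mbf b_\bot=(\mbf I-\A\A^\dag)\mbf b$, where $\A^\dag$ is the Moore--Penrose pseudoinverse. The symbols $\|\cdot\|_2$, $\|\cdot\|_\F$, $\langle\cdot,\cdot\rangle$, $\otimes$, and $\preceq$ stand for the Euclidean or spectral norm, the Frobenius norm, the trace inner product, the Kronecker product, and the semidefinite order. For a random matrix or scalar $\mbf Z$, we put $\|\mbf Z\|_{L^q}=(\E\|\mbf Z\|_2^q)^{1/q}$. The indicator of an event is $1[\cdot]$, and $\log_s x=\log x/\log s$. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{The convergence of randomized extended block Kaczmarz}

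The algorithm of \cite{dss} is as follows. All indices are drawn independently. A zero block is never drawn, so we omit such blocks from quotients, maxima, and minima.

\begin{center}
\begin{tabular}{l}
\toprule {\bf Algorithm 1:} REBK \cite{dss}\\
\midrule
Input: partitions $\{\cI_i\}_{i=1}^s$ and $\{\cJ_j\}_{j=1}^t$, $\alpha>0$, $\mbf z^0\in\mbf b+\ran(\A)$, $\mbf x^0\in\ran(\A^\T)$.\\
{\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $j=j_k$ with probability $\|\A_{:,\cJ_j}\|_\F^2/\|\A\|_\F^2$\\
\qquad $\mbf z^k=\mbf z^{k-1}-\alpha\,\A_{:,\cJ_j}(\A_{:,\cJ_j})^\T\mbf z^{k-1}/\|\A_{:,\cJ_j}\|_\F^2$\\
\qquad Draw $i=i_k$ with probability $\|\A_i\|_\F^2/\|\A\|_\F^2$\\
\qquad $\mbf x^k=\mbf x^{k-1}-\alpha\,\A_i^\T(\A_i\mbf x^{k-1}-\mbf b_{\cI_i}+\mbf z^k_{\cI_i})/\|\A_i\|_\F^2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The exact convergence rate of the expected norm of the error}

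In this subsection the partitions are arbitrary. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices whose range lies in $\ran(\A^\T)$. Define
\begin{equation}\label{beta}
\beta_*^\cI:=\max_{\mbf 0\ne\X\in\mathbb S}\ \frac1{\|\A\X\|_\F^2}\sum_{i=1}^s\frac{\|\A_i\X\A_i^\T\|_\F^2}{\|\A_i\|_\F^2}.
\end{equation}
With $\mbf H_i=\A_i^\T\A_i/\|\A_i\|_\F^2$, let $\eta_*$ be the largest eigenvalue of the self-adjoint operator
$$\cT:\mathbb S\to\mathbb S,\qquad \cT(\X)=\sum_{i=1}^s\frac{\|\A_i\|_\F^2}{\|\A\|_\F^2}(\mbf I-\alpha\mbf H_i)\X(\mbf I-\alpha\mbf H_i).$$
Let $\beta_*^\cJ$ and $\rho_*$ be the corresponding numbers for $\A^\T$ and $\{\cJ_j\}$, and put
$$\beta_*:=\max(\beta_*^\cI,\beta_*^\cJ),\qquad \widehat\rho_*:=\max(\eta_*,\rho_*).$$
We state the next lemma for rows. Transposition gives the version for columns.

\begin{lemma}\label{operator}
Let $\alpha>0$.
\begin{itemize}
\item[\rm(i)] The number $\eta_*$ is the spectral radius of $\cT$, and it has a positive semidefinite eigenvector.
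\item[\rm(ii)] We have $\eta_*<1$ if and only if $\alpha<2/\beta_*^\cI$.
\item[\rm(iii)] If $\alpha<2/\beta_*^\cI$, then
$$\left(1-\frac{\alpha\sigma_r^2}{\|\A\|_\F^2}\right)^2\leq\eta_*\leq1-\frac{(2\alpha-\alpha^2\beta_*^\cI)\sigma_r^2}{\|\A\|_\F^2}.$$
\item[\rm(iv)] If $|\cI_i|\leq\tau$ for all $i$, then $\max(\sigma_1^2/\|\A\|_\F^2,\,1/\tau)\leq\beta_*^\cI\leq\beta_{\max}^\cI\leq1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\X\in\mathbb S$ as the difference $\X_+-\X_-$ of its positive and negative parts, and let $|\X|=\X_++\X_-$. Since $\cT$ preserves positive semidefiniteness, the four numbers $\langle\X_\pm,\cT(\X_\pm)\rangle$ are nonnegative. Hence $|\langle\X,\cT(\X)\rangle|\leq\langle|\X|,\cT(|\X|)\rangle$. As $\X$ and $|\X|$ have the same Frobenius norm, (i) follows from the Rayleigh principle.

The identity
$$\langle\X,\cT(\X)\rangle=\|\X\|_\F^2-\frac{2\alpha\|\A\X\|_\F^2}{\|\A\|_\F^2}+\frac{\alpha^2}{\|\A\|_\F^2}\sum_{i=1}^s\frac{\|\A_i\X\A_i^\T\|_\F^2}{\|\A_i\|_\F^2}$$
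gives (ii). Together with $\|\A\X\|_\F\geq\sigma_r\|\X\|_\F$, it gives the upper bound in (iii). For the lower bound, take $\X=\mbf{vv}^\T$ with $\mbf v$ a unit right singular vector for $\sigma_r$. Then $\langle\X,\cT(\X)\rangle=\E(1-\alpha\mbf v^\T\mbf H_{i_1}\mbf v)^2$, and Jensen's inequality applies.

The upper bound in (iv) follows from $\|\A_i\X\A_i^\T\|_\F\leq\|\A_i\X\|_\F\|\A_i\|_2$. The choice $\X=\A^\dag\A$ in (\ref{beta}) gives $\beta_*^\cI\geq1/\tau$, because $\|\A_i\A_i^\T\|_\F^2\geq\|\A_i\|_\F^4/\tau$. Finally, let $\mbf v$ be a unit right singular vector for $\sigma_1$. The choice $\X=\mbf{vv}^\T$ and the Cauchy--Schwarz inequality give
$\beta_*^\cI\geq\sigma_1^{-2}\sum_i\|\A_i\mbf v\|_2^4/\|\A_i\|_\F^2\geq\sigma_1^2/\|\A\|_\F^2$.
\end{proof}

We can now describe the convergence of REBK for every stepsize.

\begin{theorem}\label{main}
For any consistent or inconsistent system $\mbf{Ax}=\mbf b$ and any $\alpha>0$, the iterates of {\rm REBK} satisfy
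\begin{equation}\label{upper}
\E\|\mbf x^k-\A^\dag\mbf b\|_2^2\leq\widehat\rho_*^{\,k}\left(r^{1/4}\|\mbf x^0-\A^\dag\mbf b\|_2+\alpha k\sqrt{r\beta_{\max}^\cI}\,\frac{\|\mbf z^0-\mbf b_\bot\|_2}{\|\A\|_\F}\right)^2.
\end{equation}
If $\alpha<2/\beta_*$, then
\begin{equation}\label{rate}
\left(1-\frac{\alpha\sigma_r^2}{\|\A\|_\F^2}\right)^2\leq\widehat\rho_*\leq1-\frac{(2\alpha-\alpha^2\beta_*)\sigma_r^2}{\|\A\|_\F^2}<1.
\end{equation}
Moreover, fix $\alpha>0$ and take $\mbf x^0=\mbf 0$, $\mbf z^0=\mbf b$. For every $\mbf b$ outside a union of two proper subspaces of $\R^m$,
$$\limsup_{k\to\infty}\big(\E\|\mbf x^k-\A^\dag\mbf b\|_2^2\big)^{1/k}=\widehat\rho_*,$$
and $\mbf x^k$ converges to $\A^\dag\mbf b$ in the mean square if and only if $\alpha<2/\beta_*$.
\end{theorem}

\begin{proof}
Let $\mbf e^k=\mbf x^k-\A^\dag\mbf b$ and $\mbf w^k=\mbf z^k-\mbf b_\bot$. Since $\A^\T\mbf b_\bot=\mbf 0$, the vectors $\mbf w^k$ obey the same recursion as $\mbf z^k$, while
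\begin{equation}\label{rec}
\mbf e^k=(\mbf I-\alpha\mbf H_{i_k})\mbf e^{k-1}-\alpha\mbf g^k,\qquad
\mbf g^k:=\frac{\A_{i_k}^\T\mbf w^k_{\cI_{i_k}}}{\|\A_{i_k}\|_\F^2}.
\end{equation}
By induction, $\mbf w^k\in\ran(\A)$ and $\mbf e^k\in\ran(\A^\T)$.

For a unit vector $\mbf u\in\ran(\A^\T)$, Lemma \ref{operator}(i) gives
$$\E\|(\mbf I-\alpha\mbf H_{i_k})\cdots(\mbf I-\alpha\mbf H_{i_1})\mbf u\|_2^2=\tr\cT^k(\mbf{uu}^\T)\leq\sqrt r\,\|\cT^k(\mbf{uu}^\T)\|_\F\leq\sqrt r\,\eta_*^k.$$
Let $\phi_k$ be the maximum of the left side over such $\mbf u$, and let $\psi_k\leq\sqrt r\,\rho_*^k$ be its column analogue. Averaging first over $i_l$, we obtain
$$\E\|\mbf g^l\|_2^2\leq\frac{\beta_{\max}^\cI\,\E\|\mbf w^l\|_2^2}{\|\A\|_\F^2}\leq\frac{\beta_{\max}^\cI\,\psi_l\|\mbf w^0\|_2^2}{\|\A\|_\F^2}.$$
The vector $\mbf g^l$ lies in $\ran(\A^\T)$ and is independent of $i_{l+1},\ldots,i_k$. Unrolling (\ref{rec}) and using Minkowski's inequality therefore yields
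\begin{equation}\label{mink}
\big(\E\|\mbf e^k\|_2^2\big)^{1/2}\leq\sqrt{\phi_k}\,\|\mbf e^0\|_2+\frac{\alpha\sqrt{\beta_{\max}^\cI}\,\|\mbf w^0\|_2}{\|\A\|_\F}\sum_{l=1}^k\sqrt{\phi_{k-l}\psi_l}.
\end{equation}
This implies (\ref{upper}). The bounds (\ref{rate}) follow from Lemma \ref{operator}(iii).

Now take $\mbf x^0=\mbf 0$ and $\mbf z^0=\mbf b$, and put
$$\mbf H=\frac{\A^\T\A}{\|\A\|_\F^2},\qquad \mbf G=\mbf I-\alpha\mbf H,\qquad \mbf y^k=-\A^\dag\mbf w^k,\qquad \mbf d^k=\mbf e^k-\mbf y^k.$$
Then $\mbf w^k=-\A\mbf y^k$ and $\mbf g^k=-\mbf H_{i_k}\mbf y^k$. Let $\E'$ denote averaging over $i_k$ alone. By (\ref{rec}),
$$\alpha\mbf H\mbf y^k=\E'\mbf e^k-\mbf G\mbf e^{k-1}.$$
Since $\mbf H$ is invertible on $\ran(\A^\T)$, there is a number $M$, independent of $k$, such that
\begin{equation}\label{observe}
\E\|\mbf w^k\|_2^2+\E\|\mbf d^k\|_2^2\leq M\big(\E\|\mbf e^k\|_2^2+\E\|\mbf e^{k-1}\|_2^2\big).
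\end{equation}

We bound the left side from below. We have $\mbf d^0=\mbf 0$ and
$$\mbf d^k=(\mbf I-\alpha\mbf H_{i_k})(\mbf d^{k-1}+\mbf y^{k-1}-\mbf y^k).$$
The vectors $\mbf y^k$ depend only on the column indices, and $\E\mbf y^k=\mbf G^k\mbf y^0$. Hence $\bar{\mbf d}^k:=\E[\mbf d^k\mid i_1,\ldots,i_k]$ satisfies
$$\bar{\mbf d}^k=(\mbf I-\alpha\mbf H_{i_k})(\bar{\mbf d}^{k-1}+\mbf G^{k-1}\mbf v),\qquad \mbf v:=\alpha\mbf H\mbf y^0=-\frac{\alpha\A^\T\mbf b}{\|\A\|_\F^2}.$$
It follows that $\E\bar{\mbf d}^k=k\mbf G^k\mbf v$. Therefore $\mbf M_k:=\E[\bar{\mbf d}^k(\bar{\mbf d}^k)^\T]$ obeys
$$\mbf M_k=\cT\big(\mbf M_{k-1}+(2k-1)\mbf G^{k-1}\mbf{vv}^\T\mbf G^{k-1}\big).$$
Thus $\mbf M_1=\cT(\mbf{vv}^\T)$ and $\mbf M_k\succeq\cT(\mbf M_{k-1})$, so $\mbf M_k\succeq\cT^k(\mbf{vv}^\T)$ for $k\geq1$.

Let $\X_*\succeq\mbf 0$ be an eigenvector for $\eta_*$ with $\|\X_*\|_2=1$, and let $\mbf Y_*$ be its column analogue. By Jensen's inequality and the self-adjointness of $\cT$,
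$$\E\|\mbf d^k\|_2^2\geq\langle\X_*,\mbf M_k\rangle\geq\eta_*^k\,\mbf v^\T\X_*\mbf v.$$
In the same way, $\E\|\mbf w^k\|_2^2\geq\rho_*^k(\mbf w^0)^\T\mbf Y_*\mbf w^0=\rho_*^k\,\mbf b^\T\mbf Y_*\mbf b$. The matrices $\X_*\A^\T$ and $\mbf Y_*$ are nonzero. If $\mbf b$ lies in neither of their kernels, then (\ref{observe}) gives
$$\E\|\mbf e^k\|_2^2+\E\|\mbf e^{k-1}\|_2^2\geq c\,\widehat\rho_*^{\,k},\qquad k\geq1,$$
for some $c>0$. Together with (\ref{upper}) and Lemma \ref{operator}(ii), this proves the remaining claims.
\end{proof}

\begin{remark}
The estimate (\ref{mink}) contains the main theorem of \cite{dss}, including its constants. Let $\alpha<2/\beta_{\max}$, and define $\eta$ and $\rho$ as $\widehat\rho$ in (\ref{old}), with $\beta_{\max}^\cI$ and $\beta_{\max}^\cJ$ respectively. The one-step estimates of \cite{dss} give $\phi_k\leq\eta^k$ and $\psi_k\leq\rho^k$. After these substitutions, the right side $B_k$ of (\ref{mink}) satisfies $B_k=\sqrt\eta\,B_{k-1}+\zeta\rho^{k/2}$, where $\zeta$ is the coefficient of the sum. Hence
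$$B_k^2\leq(1+\ve)\eta B_{k-1}^2+(1+1/\ve)\zeta^2\rho^k$$
for every $\ve>0$, which is the recursion solved in \cite{dss}. The powers of $r$ in (\ref{upper}) are the price of the exact rate. They only add $\log r$ to the logarithm of the inverse tolerance in an iteration count. If $\eta_*\neq\rho_*$, the sum in (\ref{mink}) is bounded by a geometric one, and the factor $k$ in (\ref{upper}) can be replaced by a constant.
\end{remark}

\begin{remark}\label{onestep}
A one-step estimate in the Euclidean norm cannot reach $2/\beta_*$ in general. Suppose that $\A$ has full row rank. Choose $\mbf u\in\ran(\A^\T)$ so that $\A\mbf u$ is supported on a block attaining $\beta_{\max}^\cI$ and equals a leading left singular vector of that block there. Then
$$\E\|(\mbf I-\alpha\mbf H_{i_1})\mbf u\|_2^2=\|\mbf u\|_2^2-(2\alpha-\alpha^2\beta_{\max}^\cI)\frac{\|\A\mbf u\|_2^2}{\|\A\|_\F^2}.$$
So for $2/\beta_{\max}^\cI<\alpha<2/\beta_*$ the mean square error can grow at first, although it eventually decays exponentially.
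\end{remark}

\subsection{The convergence rate for random partitions}

In this subsection we show that a random partition makes $\beta_*$ nearly as small as Lemma \ref{operator}(iv) permits. Given $2\leq s\leq m$, construct the row partition as follows.
\begin{itemize}
\item List the rows in order of nonincreasing norm, with ties broken arbitrarily. Append zero rows until there are $m'=s\lceil m/s\rceil$ rows.
\item Cut the list into {\it layers} of $s$ consecutive rows.
\item Independently for each layer, deal its rows to the $s$ blocks by a uniformly random bijection. Write $\pi(l)\in[s]$ for the block that receives row $l$.
\end{itemize}
The appended rows are then discarded. We call the result a {\it random partition}, and we treat columns in the same way. If all rows have the same norm and ties are broken at random, it is a uniformly random partition into $s$ blocks whose sizes differ by at most one. The partitions are drawn once, before REBK starts.

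Our bound depends on the effective block size
$$\tau_\cI:=\frac{\|\A\|_\F^2}{s\max_l\|\A_{l,:}\|_2^2},$$
which equals $m/s$ for rows of equal norm. We need two lemmas. The first states the matrix Chernoff and Bernstein inequalities.

\begin{lemma}[Tropp {\cite[Sections 5 and 6]{tropp}}]\label{tropp}
Let $\mbf S=\sum_l\mbf S_l$ be a finite sum of independent symmetric $d\times d$ random matrices, and let $x>0$.
\begin{itemize}
\item[\rm(i)] If $\mbf 0\preceq\mbf S_l\preceq\mbf I$ and $\|\E\mbf S\|_2\leq\nu$, then $\Prob(\|\mbf S\|_2\geq x)\leq d\exp((e^h-1)\nu-hx)$ for all $h>0$.
\item[\rm(ii)] If $\E\mbf S_l=\mbf 0$, $\|\mbf S_l\|_2\leq R$, and $\|\sum_l\E\mbf S_l^2\|_2\leq\nu$, then
$$\Prob(\|\mbf S\|_2\geq x)\leq2d\exp\left(-\frac{x^2}{2\nu+2Rx/3}\right).$$
\end{itemize}
\end{lemma}

Integrating the tail in (ii) gives
\begin{equation}\label{bern}
\|\mbf S\|_{L^q}\leq C(\sqrt{q\nu}+qR)\qquad\text{for } q\geq\max(1,\log d).
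\end{equation}

The second lemma controls all pairs of distinct rows that share a block. Its proof begins with a convex comparison in the spirit of Hoeffding \cite{hoeffding}. It then follows the usual treatment of matrix $U$-statistics, namely decoupling and two applications of an inequality for independent sums \cite{dg,mw}.

\begin{lemma}\label{chaos}
There is an absolute constant $C_0$ with the following property. Let $\mbf U,\mbf V\in\R^{m'\times r}$ be fixed matrices with rows $\mbf u_l^\T,\mbf v_l^\T$, and suppose that
$$\max_l\|\mbf u_l\|_2^2\leq u,\qquad\|\mbf U\|_2^2\leq\bar u,\qquad\max_l\|\mbf v_l\|_2^2\leq v,\qquad\|\mbf V\|_2^2\leq\bar v.$$
Let $p\geq\log(3sr)$. With probability at least $1-e^{-p}$, all $\mbf Y\in\R^{r\times r}$ satisfy
$$\sum_{\substack{l\neq l'\\ \pi(l)=\pi(l')}}(\mbf u_l^\T\mbf Y\mbf v_{l'})^2\leq\frac{\|\mbf{UYV}^\T\|_\F^2}{s}+C_0\left(p\sqrt{\frac{u\bar uv\bar v}{s}}+p^2uv\right)\|\mbf Y\|_\F^2.$$
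\end{lemma}

\begin{proof}
For a labeling $\xi:[m']\to[s]$, put
$$\mbf Z(\xi)=\sum_{l,\,l'\text{ in different layers}}\left(1[\xi(l)=\xi(l')]-\frac1s\right)\mbf u_l\mbf u_l^\T\otimes\mbf v_{l'}\mbf v_{l'}^\T.$$
Distinct rows of one block lie in different layers. So the left side of the claim is at most $\|\mbf{UYV}^\T\|_\F^2/s+\|\mbf Z(\pi)\|_2\|\mbf Y\|_\F^2$. Let $q=2p$, so that $q\geq\max(2,\log s,\log r^2)$. By Markov's inequality, it suffices to prove
\begin{equation}\label{moment}
\|\mbf Z(\pi)\|_{L^q}\leq C\big(q\sqrt{u\bar uv\bar v/s}+q^2uv\big).
\end{equation}

{\it Step 1: independent labels.} Let the $\xi(l)$ be independent and uniform on $[s]$. Construct $\pi$ from $\xi$, independently in each layer, as follows. For each label that occurs in the layer, one uniformly chosen index carrying it keeps it. The unused labels go to the remaining indices by a uniformly random bijection.

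The joint law of $(\xi,\pi)$ on a layer is invariant under permutations of the indices and under permutations of the labels. Hence $\pi$ has the required distribution, and $\Prob(\xi(l)=i\mid\pi)$ depends only on whether $i=\pi(l)$. For $i=\pi(l)$ this probability is the expected fraction of labels that occur, which is $1-(1-1/s)^s$. Therefore
$$\Prob(\xi(l)=i\mid\pi)=\kappa\,1[i=\pi(l)]+\frac{1-\kappa}s,\qquad\kappa=1-\left(1-\frac1s\right)^{s-1}\geq\frac12.$$
Different layers remain independent given $\pi$, so $\E[\mbf Z(\xi)\mid\pi]=\kappa^2\mbf Z(\pi)$. Jensen's inequality gives $\|\mbf Z(\pi)\|_{L^q}\leq4\|\mbf Z(\xi)\|_{L^q}$.

{\it Step 2: decoupling.} For a union $\cL$ of layers, put
$$\mbf B_i=\sum_{l\in\cL,\ \xi(l)=i}\mbf u_l\mbf u_l^\T,\qquad
\mbf D_i=\mbf B_i-\frac1s\sum_{l\in\cL}\mbf u_l\mbf u_l^\T,\qquad
\mbf Z_\cL=\sum_{l'\notin\cL}\mbf D_{\xi(l')}\otimes\mbf v_{l'}\mbf v_{l'}^\T.$$
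The average of $\mbf Z_\cL$ over all such unions is $\mbf Z(\xi)/4$. It is thus enough to bound $\|\mbf Z_\cL\|_{L^q}$ for a fixed $\cL$.

{\it Step 3: the labels in $\cL$.} Let $\Delta=\max_i\|\mbf D_i\|_2$ and $\Gamma=\|\sum_i\mbf D_i^2\|_2^{1/2}$. Apply (\ref{bern}) to each $\mbf D_i$, with $R=u$ and $\nu=u\bar u/s$. Since $s^{1/q}\leq e$, we get
\begin{equation}\label{Delta}
\|\Delta\|_{L^q}\leq C\big(\sqrt{qu\bar u/s}+qu\big).
\end{equation}
Clearly $\Gamma^2\leq s\Delta^2$. The $\mbf D_i$ are the deviations of the $\mbf B_i$ from their average, so we also have
$$\sum_i\mbf D_i^2\preceq\sum_i\mbf B_i^2\preceq(\Delta+\bar u/s)\sum_i\mbf B_i,$$
which gives $\Gamma^2\leq(\Delta+\bar u/s)\bar u$. Use the first bound on $\Gamma$ if $\bar u/s\geq qu$, and the second otherwise. In both cases (\ref{Delta}) yields $\|\Gamma\|_{L^q}\leq C\sqrt{qu\bar u}$.

{\it Step 4: the other labels.} Condition on the labels in $\cL$. The summands of $\mbf Z_\cL$ are then independent, and they are centered because $\sum_i\mbf D_i=\mbf 0$. The bound (\ref{bern}) applies with $R=v\Delta$ and $\nu=\Gamma^2v\bar v/s$. Removing the conditioning, we obtain
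$$\|\mbf Z_\cL\|_{L^q}\leq C\big(q\sqrt{u\bar uv\bar v/s}+qv\|\Delta\|_{L^q}\big).$$
On the other hand, $\pm\mbf Z_\cL\preceq\Delta\,\mbf I\otimes\mbf V^\T\mbf V$, so $\|\mbf Z_\cL\|_2\leq\bar v\Delta$. We may therefore replace $qv$ in the last display by $\min(qv,\bar v)$. By (\ref{Delta}),
$$\min(qv,\bar v)\|\Delta\|_{L^q}\leq C\big(\sqrt{qv\bar v}\sqrt{qu\bar u/s}+q^2uv\big),$$
and (\ref{moment}) follows.
\end{proof}

The next theorem is the principal result of the paper. Its proof uses a paving estimate only for the small singular values of $\A$. For the large ones, it uses the averaging over blocks in (\ref{beta}).

\begin{theorem}\label{random}
There is a bounded sequence of absolute constants $(c_s)_{s\geq2}$ with $c_s\to1$ such that the following holds. For every nonzero $\A\in\R^{m\times n}$ of rank $r$, every $2\leq s\leq m$, and every $0<\delta<1$, a random partition of the rows into $s$ blocks satisfies
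\begin{equation}\label{randbound}
\beta_*^\cI\leq\frac{\sigma_1^2}{\|\A\|_\F^2}+\frac{2+c_s\log_s(3sr/\delta)}{\tau_\cI}
\end{equation}
with probability at least $1-\delta$. The same statement for $\A^\T$ bounds $\beta_*^\cJ$.
\end{theorem}

\begin{proof}
Include the appended zero rows in $\A$, and scale so that the largest row norm is one. Multiplying $\A$ on the right by the $n\times r$ matrix of its right singular vectors changes neither the row norms nor $\beta_*^\cI$. So we may assume that $n=r$ and
$$\A^\T\A=\mbf\Sigma^2=\diag(\lambda_1,\ldots,\lambda_r),\qquad\lambda_j=\sigma_j^2.$$
Fix an absolute constant $C_1\geq2+2C_0$ with $C_0(C_1^{-1/2}+2/C_1)\leq1$, and put
$$\mu=\frac{\lambda_1}s,\qquad p=\log\frac{3sr}\delta,\qquad L=\log s,\qquad\theta=pL^2,\qquad\omega=C_1\left(\frac\theta s+\frac{p^2}\theta\right).$$
Let $\mbf P$ be the coordinate projection onto $\{j:\lambda_j\leq\theta\}$, and let $\mbf Q=\mbf I-\mbf P$. Write $\mbf a_l^\T$ for the rows of $\A$, and define two seminorms on $\R^{r\times r}$ by
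\begin{equation}\label{N}
N(\X)^2=\sum_{i=1}^s\|\A_i\X\A_i^\T\|_\F^2,\qquad N_0(\X)^2=\sum_{\substack{l\neq l'\\ \pi(l)=\pi(l')}}(\mbf a_l^\T\X\mbf a_{l'})^2.
\end{equation}
Both are invariant under transposition. Since $|\mbf a_l^\T\X\mbf a_l|\leq\|\mbf a_l^\T\X\|_2$,
\begin{equation}\label{diag}
N(\X)^2\leq\|\A\X\|_\F^2+N_0(\X)^2.
\end{equation}

{\it Step 1: small singular values.} For each $i$, the matrix $\mbf P\A_i^\T\A_i\mbf P$ is a sum of independent positive semidefinite matrices of norm at most one, with one term per layer. Its mean has norm at most $\theta/s$. Take
$$h=\log(1+s/L^3),\qquad K=p(1+1/L)/h,$$
so that $(e^h-1)\theta/s-hK=-p$. By Lemma \ref{tropp}(i), we have $\max_i\|\A_i\mbf P\|_2^2\leq K$ except with probability $sre^{-p}=\delta/3$. On this event,
\begin{equation}\label{low}
N(\X)^2\leq K\|\A\X\|_\F^2\qquad\text{whenever }\X=\mbf{PXP}.
\end{equation}

{\it Step 2: mixed terms.} Apply Lemma \ref{chaos} to $\mbf U=\A\mbf Q\mbf\Sigma^{-1}$ and $\mbf V=\A\mbf P$, with $u=1/\theta$, $\bar u=v=1$, and $\bar v=\theta$. If $\X=\mbf{QXP}$ and $\mbf Y=\mbf\Sigma\X$, then $\mbf{UYV}^\T=\A\X\A^\T$ and $\|\mbf Y\|_\F=\|\A\X\|_\F$. Note that $2p/\sqrt s\leq\theta/s+p^2/\theta$. Hence, except with probability $e^{-p}$,
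\begin{equation}\label{mixed}
N_0(\X)^2\leq\left(\frac\theta s+\frac{C_0p}{\sqrt s}+\frac{C_0p^2}\theta\right)\|\A\X\|_\F^2\leq\omega\|\A\X\|_\F^2\qquad\text{whenever }\X=\mbf{QXP}.
\end{equation}

{\it Step 3: large singular values.} We claim that, except with probability $e^{-p}$,
\begin{equation}\label{high}
N_0(\X)^2\leq(\mu+\omega)\|\A\X\|_\F^2\qquad\text{whenever }\X=\X^\T=\mbf{QXQ}.
\end{equation}
This is trivial if $\mbf Q=\mbf 0$, so assume that $\theta<s\mu$. On $[\theta,s\mu]$ define
$$f(x)=\sqrt{x(\mu+\omega-x/s)}.$$
Since $s\omega\geq2\theta$ and $s\mu>\theta$, both $f(\theta)^2$ and $f(s\mu)^2=s\mu\omega$ are at least $\theta(\mu+\omega/2)$. The function $f^2$ is concave, and $x^2/f(x)^2$ is increasing. So on the whole interval
$$f(x)^2\geq\theta(\mu+\omega/2),\qquad x^2/f(x)^2\leq s\mu/\omega.$$
Let $\mbf W$ be diagonal, with $j$th entry $f(\lambda_j)^{-1/2}$ if $\lambda_j>\theta$ and zero otherwise. Lemma \ref{chaos} applies to $\mbf U=\mbf V=\A\mbf W$ with
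$$u=v=\big(\theta(\mu+\omega/2)\big)^{-1/2},\qquad\bar u=\bar v=(s\mu/\omega)^{1/2}.$$
Because $\omega\theta\geq C_1p^2$, we have
$$C_0\left(p\sqrt{\frac{u\bar uv\bar v}s}+p^2uv\right)\leq C_0\left(\frac p{\sqrt{\omega\theta}}+\frac{2p^2}{\omega\theta}\right)\leq1.$$
For $\X$ as in (\ref{high}), take $\mbf Y=\mbf W^\dag\X\mbf W^\dag$. Summing over the indices with $\lambda_j,\lambda_{j'}>\theta$, we obtain
$$N_0(\X)^2\leq\sum_{j,j'}\left(\frac{\lambda_j\lambda_{j'}}s+f(\lambda_j)f(\lambda_{j'})\right)\X_{j,j'}^2\leq(\mu+\omega)\sum_{j,j'}\frac{\lambda_j+\lambda_{j'}}2\,\X_{j,j'}^2.$$
The second inequality uses the arithmetic--geometric mean inequality on both products, together with $x^2/s+f(x)^2=(\mu+\omega)x$. The last sum equals $\|\A\X\|_\F^2$ by symmetry, which proves (\ref{high}).

{\it Step 4: assembly.} The estimates (\ref{low}), (\ref{mixed}), and (\ref{high}) hold together with probability at least $1-\delta$. Given a symmetric $\X$, let
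$$\X_1=\mbf{PXP},\qquad\X_2=\mbf{QXP},\qquad\X_3=\mbf{QXQ},\qquad\X'=\X_2+\X_2^\T+\X_3.$$
The quantity $\|\A\X\|_\F^2=\sum_{j,j'}\lambda_j\X_{j,j'}^2$ is additive over matrices with disjoint supports. By the triangle and Cauchy--Schwarz inequalities,
$$N_0(\X')\leq2\sqrt\omega\,\|\A\X_2\|_\F+\sqrt{\mu+\omega}\,\|\A\X_3\|_\F\leq\sqrt{\mu+5\omega}\,\|\A\X'\|_\F.$$
Using (\ref{diag}) for $\X'$ and the same two inequalities again,
$$N(\X)\leq\sqrt K\,\|\A\X_1\|_\F+\sqrt{1+\mu+5\omega}\,\|\A\X'\|_\F\leq\sqrt{\mu+1+K+5\omega}\,\|\A\X\|_\F.$$
Here $K+5\omega=c_sp/L$, where
$$c_s:=\frac{L+1}{\log(1+s/L^3)}+5C_1\left(\frac{L^3}s+\frac1L\right).$$
This sequence tends to one and is therefore bounded. By (\ref{beta}),
$$\beta_*^\cI\min_i\|\A_i\|_\F^2\leq\mu+1+c_sp/L.$$
Finally, the squared norm of a row in one layer is at least the average squared norm in the next layer. Summing over layers gives $\|\A_i\|_\F^2\geq\|\A\|_\F^2/s-1=\tau_\cI-1$ for all $i$. Since $\beta_*^\cI\leq1$, we conclude that $\beta_*^\cI\tau_\cI\leq\mu+2+c_sp/L$. This is (\ref{randbound}).
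\end{proof}

Combining the two theorems gives matching upper and lower bounds for the speed of REBK.

\begin{corollary}\label{optimal}
Let $m,n\geq2$ and $0<\gamma\leq1$, and let $\tau\leq\min(m,n)^{1-\gamma}$ be a positive integer. Suppose that
$$\max_l\|\A_{l,:}\|_2^2\leq\Lambda\|\A\|_\F^2/m,\qquad\max_l\|\A_{:,l}\|_2^2\leq\Lambda\|\A\|_\F^2/n.$$
Take random partitions with $s=\lceil m/\tau\rceil$ and $t=\lceil n/\tau\rceil$, whose blocks have size at most $\tau$. For an absolute constant $C_2$, with probability at least $1-m^{-2}-n^{-2}$,
$$\beta_*\leq\bar\beta:=\frac{\sigma_1^2}{\|\A\|_\F^2}+\frac{C_2\Lambda}{\gamma\tau}.$$
On this event {\rm REBK} converges in the mean square for every $\mbf b$ and every $0<\alpha<2/\bar\beta$, and $\alpha=1/\bar\beta$ gives
\begin{equation}\label{best}
\widehat\rho_*\leq1-\frac{\sigma_r^2}{\sigma_1^2+C_2\Lambda\|\A\|_\F^2/(\gamma\tau)}.
\end{equation}
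Conversely, for all partitions with blocks of size at most $\tau$ and all $\alpha>0$,
\begin{equation}\label{barrier}
\widehat\rho_*\geq1-\frac{4\sigma_r^2}{\max(\sigma_1^2,\|\A\|_\F^2/\tau)}.
\end{equation}
\end{corollary}

\begin{proof}
We have $\max(2,m^\gamma)\leq s\leq2m/\tau$. Hence $\tau_\cI\geq\tau/(2\Lambda)$ and $\log_s(3srm^2)\leq6/\gamma$. Apply Theorem \ref{random} with $\delta=m^{-2}$, and likewise to the columns with $\delta=n^{-2}$. This gives $\beta_*\leq\bar\beta$, and (\ref{best}) follows from (\ref{rate}).

For the converse, if $\alpha\geq2/\beta_*$, then $\widehat\rho_*\geq1$. Otherwise (\ref{rate}) gives $\widehat\rho_*\geq1-4\sigma_r^2/(\beta_*\|\A\|_\F^2)$, and Lemma \ref{operator}(iv) yields (\ref{barrier}).
\end{proof}

\begin{remark}
For fixed $\Lambda$ and $\gamma$, the smallest possible value of $1/(1-\widehat\rho_*)$ among convergent choices is therefore of order
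$$\frac{\sigma_1^2}{\sigma_r^2}+\frac{\|\A\|_\F^2}{\tau\sigma_r^2}.$$
The speed grows linearly in $\tau$ up to $\tau\approx\|\A\|_\F^2/\sigma_1^2$ and then saturates. It was observed in \cite{dss} that some stepsizes between $2/\beta_{\max}$ and $2\|\A\|_\F^2/\sigma_1^2$ lead to convergence. Theorem \ref{main} locates the dividing point in this interval. Corollary \ref{optimal} shows that, for random partitions, its ratio to the right endpoint tends to one as $\tau\sigma_1^2/\|\A\|_\F^2\to\infty$.
\end{remark}

\section{Examples}

In this section, we compare the new bounds with (\ref{old}) and (\ref{adaptive}) on explicit matrices. All comparisons are proved, and no numerical experiments are involved.

For $d\geq2$, let $\mbf 1\in\R^d$ be the vector of ones, and let
\begin{equation}\label{test}
\A=\left(\frac{\mbf I_d+\mbf 1\mbf 1^\T}2\right)^{1/2}\otimes\mbf I_\tau.
\end{equation}
This matrix is symmetric and nonsingular of order $d\tau$, so Remark \ref{onestep} applies. Its rows and columns have unit norm, $\sigma_1^2=(d+1)/2$, and $\sigma_r^2=1/2$. The rows form $\tau$ groups of size $d$. Two distinct rows have inner product $1/2$ if they are in the same group, and are orthogonal otherwise. If block $i$ contains $n_{ij}$ rows of group $j$, then
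\begin{equation}\label{blocknorm}
\|\A_i\|_2^2=\frac{1+\max_jn_{ij}}2.
\end{equation}
We shall also use that $\widehat\rho$ and the rate (\ref{adaptive}) are both at least
\begin{equation}\label{oldbarrier}
1-\frac{\sigma_r^2}{\beta_{\min}\|\A\|_\F^2},\qquad\beta_{\min}:=\min_i\frac{\|\A_i\|_2^2}{\|\A_i\|_\F^2}.
\end{equation}

\subsection{Random partitions}

{\it The gain is unbounded.} Take (\ref{test}) with $d=s=t=\tau$ and the natural ordering, so that each layer contains one row of each group. Let $\tau\to\infty$. Theorem \ref{random} with $\delta=1/\log\tau$ gives $\tau\beta_*\leq11/2+o(1)$ with probability tending to one. The stepsize $\alpha=\tau/6$ then yields
$$\widehat\rho_*\leq1-\frac1{12\tau}.$$

For fixed $i$, the $n_{ij}$ are the occupancy numbers of $\tau$ independent balls in $\tau$ equally likely bins. Let $k=\lfloor\log\tau/(2\log\log\tau)\rfloor$. For large $\tau$,
$$\Prob(n_{ij}\geq k)\geq\binom\tau k\tau^{-k}(1-1/\tau)^{\tau-k}\geq\frac{k^{-k}}e\geq\frac1{e\sqrt\tau}.$$
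Occupancy numbers are negatively associated \cite{dr}, so
$$\Prob\big(\max_jn_{ij}<k\big)\leq\prod_j\Prob(n_{ij}<k)\leq e^{-\sqrt\tau/e}.$$
By (\ref{blocknorm}) and a union bound, $\tau\beta_{\min}\geq\log\tau/(4\log\log\tau)$ with probability tending to one. Thus Theorem \ref{random} fails for $\beta_{\max}$, and even for $\beta_{\min}$. By (\ref{oldbarrier}), neither (\ref{old}) nor (\ref{adaptive}) gives a rate below
$$1-\frac{2\log\log\tau}{\tau\log\tau}.$$

{\it The leading constants are sharp.} The coefficient one of $\sigma_1^2/\|\A\|_\F^2$ in (\ref{randbound}) cannot be lowered, by Lemma \ref{operator}(iv). For the logarithmic term, let $\A$ consist of $d$ copies of $\mbf I_r$ stacked vertically, where $r=s^{d+1}$. Use the natural ordering. Every block has $\tau_\cI=dr/s$ rows.

Consider the $s^d$ coordinates $s,2s,\ldots,r$. The rows supported on them all lie in different layers. For each of these coordinates, independently, its $d$ rows fall in one block with probability $s^{1-d}$. So with probability at least $1-e^{-s}$ this happens for some coordinate. Taking $\X$ in (\ref{beta}) to be the projection onto that coordinate gives $\tau_\cI\beta_*^\cI\geq d$. On the other hand, (\ref{randbound}) with $\delta=1/s$ gives
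$$\tau_\cI\beta_*^\cI\leq d/s+2+c_s(d+3+\log_s3)=(1+o(1))d\qquad\text{as }s,d\to\infty.$$
Hence the limit of $c_s$ cannot be replaced by a number smaller than one.

\subsection{Prescribed partitions}

Return to (\ref{test}). Use the same partition for rows and columns, with all blocks of size $\tau$, and let $M=\max_j\sum_in_{ij}^2$. We first show that
\begin{equation}\label{det}
\tau\beta_*\leq2+M/d.
\end{equation}
Let $\mbf q_j$ be the normalized indicator vector of group $j$. Put $\mbf Q=\sum_j\mbf q_j\mbf q_j^\T$ and $\mbf P=\mbf I-\mbf Q$; these are the spectral projections of $\A$. Let $\X$ be symmetric, and let $N$ be as in (\ref{N}). Since $\|\A_i\mbf P\|_2^2\leq1/2$, both $N(\mbf{XP})$ and $N(\mbf{PXQ})=N(\mbf{QXP})$ are at most $\|\A\mbf{XP}\|_\F/\sqrt2$. Also $\mbf Q\A_i^\T\A_i\mbf Q=\frac{d+1}{2d}\sum_jn_{ij}\mbf q_j\mbf q_j^\T$, so
$$N(\mbf{QXQ})^2=\left(\frac{d+1}{2d}\right)^2\sum_{j,j'}\Big(\sum_in_{ij}n_{ij'}\Big)(\mbf q_j^\T\X\mbf q_{j'})^2\leq\frac Md\|\A\mbf{XQ}\|_\F^2.$$
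Hence $N(\X)\leq\sqrt2\,\|\A\mbf{XP}\|_\F+\sqrt{M/d}\,\|\A\mbf{XQ}\|_\F$, and (\ref{det}) follows by the Cauchy--Schwarz inequality. We apply it to two types of partitions.

\begin{itemize}
\item Type I: Let $d=\tau^2$. From each group form one block of $\tau$ rows. Split the remaining rows into $d-\tau$ blocks with one row from every group. Then $M\leq2d$, so
$$\beta_*\leq4/\tau,\qquad\beta_{\max}>1/2.$$
The estimate (\ref{old}) requires $\alpha<4$ and gives no rate below $1-\tau^{-3}$. Theorem \ref{main} allows every $\alpha<\tau/2$, and gives a rate at most $1-\tau^{-2}/8$ for $\alpha=\tau/4$. This gain of order $\tau$ is the largest possible, since $\beta_{\max}/\beta_*\leq\tau$ by Lemma \ref{operator}(iv).

\item Type II: Let $d=s=\tau=k^2$ with $k\geq2$. Let $(n_{ij})$ be the circulant matrix whose first row has one entry $k$, then $\tau-k$ ones, then $k-1$ zeros. Its row and column sums are $\tau$, so it is realized by a partition. Again $M\leq2d$, and now
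$$\beta_*\leq4/\tau,\qquad\beta_{\min}>1/(2\sqrt\tau).$$
By (\ref{oldbarrier}), the adaptive estimate (\ref{adaptive}) gives no rate below $1-\tau^{-3/2}$. Theorem \ref{main} gives a rate at most $1-\tau^{-1}/8$ with the constant stepsize $\alpha=\tau/4$.
\end{itemize}

\section{Concluding remarks}

The mean square behavior of REBK is governed by $\beta_*$, which averages over the blocks and can be much smaller than the worst-block constant $\beta_{\max}$. It determines the stepsize range exactly and the best speed within a factor of four. For matrices with comparable row norms and comparable column norms, and for block sizes up to $\min(m,n)^{1-\gamma}$, one pair of random partitions is optimal up to a constant factor. This holds even when none of its blocks meets the corresponding paving bound.

Computing $\beta_*$ exactly requires eigenvalue problems of dimension $r(r+1)/2$. The bound (\ref{randbound}) avoids them, but we have not optimized its lower-order constants, and our sequence $c_s$ approaches one slowly. Good numerical constants for moderate $s$ would be useful. It also remains to decide whether the powers of $r$ in (\ref{upper}) can be removed for random partitions, and whether adaptive stepsizes admit a similar analysis.

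\begin{thebibliography}{99}
\small

\bibitem{awl} A. Agaskar, C. Wang, and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP, 2014.

\bibitem{db} A. D\'efossez and F. Bach, Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions, AISTATS, 2015.

\bibitem{dg} V. H. de la Pe\~na and E. Gin\'e, {\it Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{dxyy} Z. Dong, A. Xiao, G. Yin, and J. Yin, A relaxed randomized averaging block extended Bregman-Kaczmarz method for combined optimization problems, arXiv:2512.09825.

\bibitem{du} K. Du, Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms, Numer. Linear Algebra Appl., 26 (2019), e2233.

\bibitem{dss} K. Du, W.-T. Si, and X.-H. Sun, Randomized extended block Kaczmarz for solving least squares, arXiv:2001.04179.

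\bibitem{ds} K. Du and X.-H. Sun, Pseudoinverse-free randomized block iterative algorithms for consistent and inconsistent linear systems, arXiv:2011.10353.

\bibitem{dr} D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, Random Structures Algorithms, 13 (1998), 99--124.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc., 58 (1963), 13--30.

\bibitem{kaczmarz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), 355--357.

\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math., 182 (2015), 327--350.

\bibitem{mw} S. Minsker and X. Wei, Moment inequalities for matrix-valued U-statistics of order 2, arXiv:1801.05921.

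\bibitem{mtmn} J. D. Moorman, T. K. Tu, D. Molitor, and D. Needell, Randomized Kaczmarz with averaging, BIT, 61 (2021), 337--359.

\bibitem{mm} R. Mulayoff and T. Michaeli, Exact mean square linear stability analysis for SGD, COLT, 2024; arXiv:2306.07850.

\bibitem{necoara} I. Necoara, Faster randomized block Kaczmarz algorithms, SIAM J. Matrix Anal. Appl., 40 (2019), 1425--1452.

\bibitem{nt} D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, Linear Algebra Appl., 441 (2014), 199--221.

\bibitem{nzz} D. Needell, R. Zhao, and A. Zouzias, Randomized block Kaczmarz method with projection for solving least squares, Linear Algebra Appl., 484 (2015), 322--343.

\bibitem{rt} P. Richt\'arik and M. Tak\'a\v c, Stochastic reformulations of linear systems: algorithms and convergence theory, SIAM J. Matrix Anal. Appl., 41 (2020), 487--524.

\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl., 15 (2009), 262--278.

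\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 12 (2012), 389--434.

\bibitem{wlwz} N.-C. Wu, C. Liu, Y. Wang, and Q. Zuo, On the extended randomized multiple row method for solving linear least-squares problems, arXiv:2210.03478.

\bibitem{zhsx} Y. Zeng, D. Han, Y. Su, and J. Xie, On adaptive stochastic extended iterative methods for solving least squares, arXiv:2405.19044.

\bibitem{zf} A. Zouzias and N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl., 34 (2013), 773--793.

\end{thebibliography}
\end{document}
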